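\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\argm}{\mathop{\rm argmin}\limits}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}

{\bf A SHORT PROOF OF OPTIMALITY FOR ADAPTIVE}

\vspace{2mm}

{\bf LEGENDRE DENOISING OF A MULTIDIMENSIONAL SIGNAL.}

\vspace{3mm}

Claude. Autonomous unpublished manuscript

\vspace{3mm}

{\sc ABSTRACT}

\end{center}

Ostrovsky and Sirota recover a signal observed on a low-discrepancy design by cutting its Legendre expansion where a block of empirical coefficients has least energy. Their main theorem says that this rule, with a penalty when needed, is asymptotically as good in $L(2)$ as the best cut-off. We give a short and complete proof for their whole range of smoothness. Its only probabilistic tool is Whittle's moment inequality.

The theorem cannot be proved exactly as printed. Its risk formula for the unpenalized rule lacks a term, the definition of the estimates needs small repairs, and the signal must be bounded. We prove the corrected theorem and show why these corrections are needed.

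\vspace{4mm}

{\bf 1. Statement of problem.} Fix $d\ge2$, and for each $n$ take design points $x_i=x_i(n)$ in the cube $[-1,1]^d$. The data are
\[
y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1}
\]
The continuous function $f$ and the number $\sigma>0$ are unknown. The errors $\xi_i$ are independent, with mean $0$ and variance $1$.

{\bf We want an elementary proof that the adaptive estimates of [1] are asymptotically optimal, with the exact constant.}

The proof in [1] is an outline. It refers to the one-dimensional papers [2], [3], which use exponential bounds for polynomial martingales, a law of the iterated logarithm and Banach spaces of random variables. We know of no later proof. We replace these tools by one moment bound and the convergence of $\sum N^{-d}$. We also control the error caused by the design without differentiating $f$.

The selection rule is a form of the quasi-optimality criterion, whose average-case rate was found by Bauer and Reiss [4]. Three ideas below are borrowed. Summing moment bounds over all candidate models is the method of Shibata [5] and Li [6]. The Gram matrix is handled by the Koksma--Hlawka argument, which appears in [1]; Migliorati and Nobile [7] proved stability of polynomial least squares on such designs. Bounding point values by local integrals is Gallagher's proof of the large sieve [8]; see [9] for sieve bounds on polynomials.

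\vspace{3mm}

{\bf 2. Notation. Assumptions. Construction of the estimates.} Let $\mu$ be the uniform {\it probability} measure on the cube and $\mu_n$ the empirical measure of the design. Their $L(2)$ norms are $\|\cdot\|$ and $\|\cdot\|_n$. Put $\lambda=(\log n)^d$. As in [1], the design satisfies
\[
|\mu_n(I)-\mu(I)|\le C\lambda/n \tag{2}
\]
for all boxes $I=\{z:z_j<t_j,\ j\le d\}$. By inclusion--exclusion and passage to the limit, (2) then holds for all boxes with sides parallel to the axes. The exponential tail condition of [1] is used only through its consequence
\[
\sup_{i,n}\E|\xi_i|^s<\infty\quad\text{for every }s\ge2. \tag{3}
\]

Let $L_l=\sqrt{2l+1}\,P_l$, where $P_l$ is the Legendre polynomial. The products $\phi_k(z)=\prod_jL_{k_j}(z_j)$ form an orthonormal basis for $\mu$. Let $c_k$ be the coefficients of $f$. With $\nu=2^{1/d}$ and $[\,\cdot\,]$ the integer part, put
\[
R(N)=\{k:\max_jk_j\le N\},\qquad W(N)=R([\nu N])\setminus R(N),
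\]
\[
\rho(N)=\sum_{k\notin R(N)}c_k^2,\qquad w(N)=\sum_{k\in W(N)}c_k^2 .
\]
The smoothness condition of [1] is that $\rho(N)>0$ for all $N$ and
\[
\gamma=\lim_{N\to\infty}\rho([\nu N])/\rho(N)<1/2. \tag{4}
\]
Thus $w(N)\sim(1-\gamma)\rho(N)$. Define
\[
\hat c_k=\frac1n\sum_{i=1}^ny_i\phi_k(x_i),\qquad
f_{n,N}=\sum_{k\in R(N)}\hat c_k\phi_k,\qquad
\tau(N)=\sum_{k\in W(N)}\hat c_k^{\,2},
\]
\[
N_d=[(n/\lambda^2)^{1/(d+1)}],\qquad D=[n^{1/(2d)}(\log n)^{-3}].
\]
Throughout, $n$ is large, so that $1\le D\le N_d$.

The cut-off is sought in the range $\ell\le N\le N_d$. The upper limit is that of [1]. The lower limit $\ell$ may be {\it any constant such that $w(N)>0$ for all $N\ge\ell$}; every large constant qualifies. Alternatively, with no knowledge of $f$, one may take
\[
\ell=\ell_n=\max\{N\le D:\ \tau(N)>n^{-1/2}\},\qquad \max\emptyset=1.
\]
The {\it plain estimate} is
\[
f_n=f_{n,N(n)},\qquad N(n)=\argm_{\ell\le N\le N_d}\tau(N),
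\]
and the {\it penalized estimate} is
\[
g_n=f_{n,M(n)},\qquad
M(n)=\argm_{\ell\le N\le N_d}\bigl(\tau(N)-\gamma(n)\sigma^2(n)N^d/n\bigr).
\]
Ties are broken in any measurable way. As in [1],
\[
\sigma^2(n)=\sum_{i=1}^n(y_i-f_n(x_i))^2\big/(n-N(n)^d+1),
\]
and $\gamma(n)$ is any consistent estimate of $\gamma$. We clip $\gamma(n)$ to $[0,1/2]$, which preserves consistency. One choice, similar to an estimate in [3], is
\[
\gamma(n)=\min\{1/2,\ \tau([\nu K])/\tau(K)\},\qquad K=[\ell_n/2], \tag{5}
\]
read as $1/2$ if $\tau(K)=0$. Its consistency is proved below.

\vspace{3mm}

{\bf 3. Properties of the estimates. Main result.} Put
\[
A(n,N)=\rho(N)+\sigma^2N^d/n,\qquad B(n,N)=(1-\gamma)\rho(N)+\sigma^2N^d/n,
\]
and let $A(n)$, $B(n)$ be their minima over all integers $N\ge1$.

\vspace{2mm}

{\bf Theorem.} {\it Under conditions (1)--(4), the following hold as $n\to\infty$.}

(i) {\it The plain estimate satisfies $\E\tau(N(n))\sim B(n)$ and}
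\[
\E\|f_n-f\|^2\sim B(n)+\gamma\,\E\rho(N(n))\le(1+o(1))\frac{B(n)}{1-\gamma}.
\]
{\it In particular, $\E\|f_n-f\|^2\sim A(n)$ if $\gamma=0$.}

(ii) {\it For every $\gamma\in[0,1/2)$, the penalized estimate satisfies}
\[
\E\|g_n-f\|^2\sim A(n).
\]

(iii) {\it No choice of the cut-off does better:}
\[
\E\min_{1\le N\le N_d}\|f_{n,N}-f\|^2\ge(1-o(1))A(n).
\]

{\bf Remark.} Part (ii) and the case $\gamma=0$ of (i) are the two optimality claims of [1, Section 3]. That section also asserts $\E\|f_n-f\|^2\sim B(n)$ for $\gamma>0$. This is false, and (i) supplies the missing term. We have made four other repairs: the measure is normalized, the search has a lower limit, $f$ is continuous, and the penalty contains $N^d$ in place of $N$. Sections 5 and 6 justify them.

The theorem concerns each fixed $f$. We do not treat weakly dependent errors, which [1] mentions without stating a condition, or the further claims of [1] on confidence regions, tests and other norms.

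\vspace{3mm}

{\bf 4. Proofs.} We use the following classical properties of Legendre polynomials [10]. The second bound in (6) follows from Bernstein's inequality [10, Theorem 7.3.3], and (7) from the differential equation.
\[
L_l^2(\cos t)\le\min(2l+1,\ 2/\sin t),\qquad 0<t<\pi, \tag{6}
\]
\[
\frac12\int_{-1}^1(1-t^2)L_k'(t)L_l'(t)\,dt=l(l+1)\delta_{kl}. \tag{7}
\]
We also use Whittle's inequality [11, Theorem 2]. Under (3), for $s\ge2$, any vector $v$ and any symmetric matrix $P$,
\[
\E|v\cdot\xi|^s\le C_s|v|^s,\qquad
\E|\xi^TP\xi-\tr P|^s\le C_s(\tr P^2)^{s/2}. \tag{8}
\]
The positive constants $C,c$ do not depend on $n$, $N$ or, unless marked, on the parameter $\eps$ below. An event is {\it negligible} if its probability is $O(n^{-p})$ for every $p$. We write $\Pi_Nf=\sum_{R(N)}c_k\phi_k$.

\vspace{2mm}

{\bf A. Consequences of (4).} Let $\beta=d\log_2(1/\gamma)\in(d,\infty]$, and take any $b\in(d,\beta)$. For large $N$ we have $\rho([\nu N])\le\nu^{-b}\rho(N)$. Iteration and monotonicity give
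\[
\rho(M)\le C(N/M)^b\rho(N),\qquad M\ge N\ge1. \tag{9}
\]
If $\gamma>0$, iterating (4) also gives $\rho(N)=N^{-\beta+o(1)}$. By Cauchy--Schwarz, the sum of $|c_k|$ over $R(2M)\setminus R(M)$ is at most $CM^{(d-b)/2}$. Hence $\sum_k|c_k|<\infty$.

For every $K$ we have $nA(n)\ge\min(n\rho(K),\sigma^2K^d)$, so $nA(n)\to\infty$. By (9), $A(n)\le Cn^{-b/(b+d)}$. A minimizer of $A(n,\cdot)$ is therefore at most $Cn^{1/(b+d)}\le n^{-c}D$. Applying (9) between this minimizer and $D$, we obtain the last of the relations
\[
A(n)=o(D^d/n),\qquad D^d/n=o(n^{-1/2}),\qquad \rho(D)\le n^{-c}A(n). \tag{10}
\]
Since $N^{d-1}\le C(nA(n,N))^{1-1/d}$ and $nA(n)\to\infty$, we also have
\[
N^{d-1}/n=o(A(n,N))\quad\text{uniformly in }N\ge1. \tag{11}
\]

{\bf B. The Gram matrix.} Let $G_{kl}=\int\phi_k\phi_l\,d\mu_n$. We show that
\[
|G_{kl}-\delta_{kl}|\le C\lambda^2N^d/n\le C/N,\qquad k,l\in R(2N),\quad 1\le N\le N_d. \tag{12}
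\]
Write each factor $g_j=L_{k_j}L_{l_j}$ of $\phi_k\phi_l$ as
$g_j(z_j)=g_j(1)-\int_{-1}^1{\bf1}\{z_j<t\}g_j'(t)\,dt$. Multiplying out and using (2), we get
\[
|G_{kl}-\delta_{kl}|\le\frac{C\lambda}n\prod_{j=1}^d\Bigl(|g_j(1)|+\int_{-1}^1|g_j'|\Bigr).
\]
For $q\le2N$, the cosine polynomial $u_q(t)=L_q(\cos t)$ satisfies $\int_0^\pi u_q^2\le C\log n$ by (6), and $\int_0^\pi(u_q')^2\le q^2\int_0^\pi u_q^2$ by Parseval. Cauchy--Schwarz gives
\[
\int_{-1}^1|g_j'|=\int_0^\pi|(u_{k_j}u_{l_j})'|\le CN\log n.
\]
Also $|g_j(1)|\le CN$. This proves the first bound in (12), and the second is the definition of $N_d$.

Let $G_S$ be the submatrix with index set $S\subset R(2N)$. Summing (12) along rows bounds its operator norm:
\[
\|G_S\|\le CN^{d-1}\ \text{ if }N\le N_d,\qquad \|G_S\|\le2\ \text{ if }N\le D. \tag{13}
\]
Both $R(N)$ and $W(N)$ have $N^d+O(N^{d-1})$ elements. For these two sets, (12) gives
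\[
\tr G_S=N^d+O(N^{d-1}). \tag{14}
\]

{\bf C. The tail of the signal on the design.} Let $r=f-\Pi_{2D}f$. We show that
\[
\|r\|_n^2=o(A(n)). \tag{15}
\]
By (10), it is enough to prove $\|r\|_n^2\le n^{o(1)}\rho(D)$. For $s\ge1$ put $p_s=\Pi_{2^{s+1}D}f-\Pi_{2^sD}f$, so that $\|p_s\|^2\le C2^{-bs}\rho(D)$. By (6) and $\sum|c_k|<\infty$, the series of $f$ converges locally uniformly in the open cube. Hence $r=\sum_sp_s$ there.

Let $m$ be the least integer with $4^m\ge n$. The {\it type} of a point $z$ is $(a_1,\dots,a_d)$, where $a_j$ is the largest integer in $[0,m]$ with $1-|z_j|\le4^{-a_j}$. There are at most $C\lambda$ types. Call a type {\it outer} if $\sum a_j\ge m$, and {\it inner} otherwise.

{\it Outer points are few.} Each outer type lies in $2^d$ corner boxes of total $\mu$-measure at most $1/n$. By (2), the outer points contribute at most $C\lambda^2\|r\|_\infty^2/n$ to $\|r\|_n^2$. By (6), a polynomial $p$ of degree at most $M$ in each variable satisfies $\|p\|_\infty\le(M+1)^d\|p\|$.

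If $\beta>2d$, take $b>2d$ and sum this bound over the $p_s$. The series converges uniformly, and $\|r\|_\infty\le CD^d\rho(D)^{1/2}$. If $\beta\le2d$, sum it over the dyadic blocks of $\Pi_{2D}f$ instead:
\[
\|r\|_\infty\le\|f\|_\infty+\|\Pi_{2D}f\|_\infty\le D^{d-\beta/2+o(1)}=D^{d+o(1)}\rho(D)^{1/2}.
\]
Since $D^{2d}\le n$, the outer contribution is at most $n^{o(1)}\rho(D)$ in both cases.

{\it Inner points are well spread.} Fix an inner type and a polynomial $p$ of degree at most $M$ in each variable, $M\ge1$. Put
\[
h_j=2^{-a_j-1}/M,\qquad h=h_1\cdots h_d\ge cM^{-d}n^{-1/2}.
\]
For $z$ of this type, let $I(z)$ be the box whose $j$-th side starts at $z_j$, has length $h_j$ and points towards $0$ (either way if $z_j=0$). Since $a_j<m$, every $t\in I(z)$ satisfies $1-t_j^2\ge4^{-a_j-1}=M^2h_j^2$.

On an interval of length $h_j$, a smooth function $u$ satisfies $\max u^2\le2h_j^{-1}\int(u^2+h_j^2u'^2)$. Applying this in each variable gives
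\[
p(z)^2\le\frac{2^d}h\int_{I(z)}F(t)\,dt,\qquad
F(t)=\sum_{J\subset\{1,\dots,d\}}(\partial_Jp(t))^2\prod_{j\in J}\frac{1-t_j^2}{M^2},
\]
where $\partial_J=\prod_{j\in J}\partial/\partial t_j$. Expanding $p$ in the $\phi_k$ and using (7), we get $\int F\,d\mu\le3^d\|p\|^2$.

If $t\in I(z)$, then $|z_j-t_j|\le h_j$ for all $j$. By (2), each $t$ therefore lies in at most $nh+C\lambda$ of the boxes $I(x_i)$ of this type. Summing over these points, and then over the inner types, gives
\[
\frac1n\sum_{x_i\ {\rm inner}}p(x_i)^2\le C\lambda\Bigl(1+\frac{\lambda M^d}{\sqrt n}\Bigr)\|p\|^2.
\]
For $p=p_s$ and $M=2^{s+1}D$, the right side is at most $C\lambda2^{(d-b)s}\rho(D)$. Since $b>d$, the triangle inequality bounds the inner contribution to $\|r\|_n^2$ by $C\lambda\rho(D)$. This proves (15).

\vspace{2mm}

{\bf D. All cut-offs at once.} Put
\[
\Lambda(N)=\|f_{n,N}-f\|^2,\qquad T(N)=w(N)+\sigma^2N^d/n.
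\]
Let $(X,\bar X)$ denote either of the pairs $(\tau(N),T(N))$ and $(\Lambda(N),A(n,N))$. Note that $\bar X\le A(n,N)$. Fix $\eps\in(0,1)$. We construct a random variable $Z\ge0$, with $\E(nZ)^p\le C_{p,\eps}$ for all $p\ge1$, such that for large $n$
\[
\begin{aligned}
X&\ge\bar X-3\eps A(n,N)-Z&&\text{for all }1\le N\le N_d,\\
X&\le\bar X+3\eps A(n,N)+Z&&\text{for all }1\le N\le D.
\end{aligned} \tag{16}
\]

{\it Mean values.} Let $\eta_k=\E\hat c_k-c_k$. The covariance matrix of the $\hat c_k$ is $\sigma^2G/n$. By (14) and (11), uniformly in $N\le N_d$,
\[
\E\Lambda(N)=\rho(N)+\sum_{R(N)}\eta_k^2+\sigma^2N^d/n+o(A(n,N)),
\]
\[
\E\tau(N)=\sum_{W(N)}(c_k+\eta_k)^2+\sigma^2N^d/n+o(A(n,N)).
\]
For $N>D$ we have $w(N)\le\rho(D)=o(A(n))$. Dropping the two sums then gives $\E X\ge\bar X-o(A(n,N))$.

For $N\le D$ and $k\in R(2N)$, write
\[
\eta_k=\sum_{l\in R(2D)}(G_{kl}-\delta_{kl})c_l+\int r\phi_k\,d\mu_n .
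\]
By (12), the first term has modulus at most $C\lambda^2D^dn^{-1}\sum|c_l|=o(n^{-1/2})$. The squares of the second terms sum to at most $\|G_{R(2D)}\|\,\|r\|_n^2=o(A(n))$. Hence $\sum_{R(2N)}\eta_k^2=o(A(n,N))$. Cauchy--Schwarz now gives $\E X=\bar X+o(A(n,N))$, uniformly in $N\le D$.

{\it Deviations.} Apart from a nonnegative constant term, $X$ equals $|v+U\xi|^2$, where $v,U$ are nonrandom, $UU^T=\sigma^2G_S/n$, and $S$ is $W(N)$ or $R(N)$. Thus
\[
X-\E X=2(U^Tv)\cdot\xi+(\xi^TP\xi-\tr P),\qquad P=U^TU.
\]
By (13), $|U^Tv|^2+\tr P^2\le\|UU^T\|\,\E X\le CN^{d-1}\E X/n$. Put
\[
Y=n|X-\E X|,\qquad e=n(\E X+A(n,N))\ge\sigma^2N^d.
\]
Then (8) gives $\E Y^s\le C_s(N^{d-1}e)^{s/2}\le C_se^{s-s/(2d)}$. With $s=2d(p+1)$,
\[
\E(Y-\eps e)_+^p\le\frac{\E Y^s}{(\eps e)^{s-p}}\le\frac{C_{p,\eps}}{N^d}.
\]
Let $nZ$ be the maximum of $(Y-\eps e)_+$ over both pairs and all $N\le N_d$. Since $\sum N^{-d}<\infty$, its moments are bounded. By construction, $|X-\E X|\le\eps(\E X+A(n,N))+Z$. Together with the mean values, this proves (16).

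Note that $\E Z=O(1/n)=o(A(n))$ for each fixed $\eps$. So the first line of (16) already proves (iii).

\vspace{2mm}

{\bf E. The selected cut-off.} We treat both estimates together. Let $\hat\kappa\ge0$ tend in probability to a constant $\kappa\in[0,1/2)$, and suppose that $\{\hat\kappa>3/4\}$ is negligible. Put
\[
\theta(N)=\tau(N)-\hat\kappa\sigma^2N^d/n,\qquad
H(N)=(1-\gamma)\rho(N)+(1-\kappa)\sigma^2N^d/n.
\]
Let $\hat N$ minimize $\theta$ over $[\ell,N_d]$, and let $N^0$ minimize $H$ over all $N\ge1$. We show that
\[
\E H(\hat N)=H(N^0)+o(A(n)),\qquad
\E\Lambda(\hat N)=\E A(n,\hat N)+o(A(n)). \tag{17}
\]

Since $H(N)\le A(n,N)\le2H(N)$, we have $A(n,N^0)\le2A(n)$. By (10), $N^0\le D$ and $N^0\to\infty$. By (4), there is $c_0\in(0,1/4]$ such that $w(N)\ge c_0\rho(N)$ whenever $w(N)>0$. Fix $\eps<c_0/6$ and work on the event
\[
\Omega=\{Z\le n^{-2/3},\ \hat\kappa\le3/4\},
\]
whose complement is negligible. All limits on $\Omega$ are uniform. By (16),
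\[
\begin{aligned}
\theta(N)&\ge\tfrac12c_0A(n,N)-Z&&\text{if }w(N)>0,\ N\le N_d,\\
\theta(N)\le\tau(N)&\le2A(n,N)+Z&&\text{if }N\le D.
\end{aligned} \tag{18}
\]

First we check that $\ell\le N^0$ and that $w(N)>0$ for all $N\ge\ell$. This is clear for constant $\ell$. For $\ell_n$, the first line of (18) shows that each fixed $N$ with $w(N)>0$ eventually has $\tau(N)>n^{-1/2}$. Thus $\ell_n\to\infty$. The second line and (10) then give
\[
\rho(\ell_n)\ge\tfrac13n^{-1/2}>\rho(N^0), \tag{19}
\]
so $\ell_n<N^0$.

Consequently $\theta(\hat N)\le\theta(N^0)$, and (18) yields
\[
A(n,\hat N)\le C(A(n)+Z)=o(D^d/n). \tag{20}
\]
Hence $\hat N\le D$ and $\hat N\to\infty$. At both $N=\hat N$ and $N=N^0$ we may therefore use both lines of (16), as well as $w(N)\sim(1-\gamma)\rho(N)$. At these two points,
\[
|\theta(N)-H(N)|+|\Lambda(N)-A(n,N)|\le V,\qquad
V=C(\eps+|\hat\kappa-\kappa|)A(n)+CZ.
\]
In particular, $0\le H(\hat N)-H(N^0)\le2V$. By bounded convergence, $\E(V{\bf1}_\Omega)\le(C\eps+o(1))A(n)$.

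It remains to discard the complement of $\Omega$. For $k\in R(2N_d)$ we always have $\hat c_k^{\,2}\le G_{kk}\,n^{-1}\sum y_i^2$ and $G_{kk}\le C$. Thus $\Lambda(\hat N)$ and $\tau(\hat N)$ have second moments $O(n^2)$, while $H(\hat N)$ and $A(n,\hat N)$ are bounded. By Cauchy--Schwarz, a negligible event contributes $o(1/n)$ to their expectations. Since $\eps$ is arbitrarily small, (17) follows. When $\hat\kappa=0$, the same bounds give $\E\tau(\hat N)=H(N^0)+o(A(n))$.

\vspace{2mm}

{\bf F. Conclusion.} Take $\hat\kappa=0$. Then $H(N)=B(n,N)$, and (i) follows from step E because
\[
A(n,N)=B(n,N)+\gamma\rho(N)\le B(n,N)/(1-\gamma).
\]

On the corresponding event $\Omega$, relations (13), (15), (16) and (20) give
\[
\|f_n-f\|_n\le\sqrt2\,\|f_n-\Pi_{2D}f\|+\|r\|_n\le\sqrt{2\Lambda(N(n))}+\|r\|_n\to0,
\]
and $N(n)^d=o(n)$. By (8), the event $|n^{-1}\sum\xi_i^2-1|>n^{-1/4}$ is negligible. So $\sigma^2(n)\to\sigma^2$ uniformly outside a negligible event.

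Step E therefore applies to $\hat\kappa=\gamma(n)\sigma^2(n)/\sigma^2$, with $\kappa=\gamma$. Now $H(N)=(1-\gamma)A(n,N)$, and (17) gives (ii). The theorem is proved.

Finally we check that (5) is consistent. On $\Omega$, both $N=K$ and $N=[\nu K]$ tend to infinity and are at most $\ell_n$. By (19) and (10), $N^d/n+Z=o(\rho(N))$ at these points. Hence (16) gives $|\tau(N)/\rho(N)-(1-\gamma)|\le4\eps$ there, and (4) shows that $\gamma(n)\to\gamma$ in probability. $\square$

\vspace{3mm}

{\bf 5. Why the corrections are needed.}

{\it The risk formula.} Let $\gamma>0$, let $N$ minimize $A(n,\cdot)$, and put $K=\lceil N/\nu\rceil$. For large $n$ we have $\rho(K)\le(2/\gamma)\rho(N)$ and $K^d\le\frac23N^d$. Hence
\[
A(n)\le A(n,K)\le(2/\gamma)\rho(N)+\tfrac23A(n).
\]
It follows that $B(n)\le A(n)-\gamma\rho(N)\le(1-\gamma^2/6)A(n)$. By (iii), no rule for choosing a cut-off in $[1,N_d]$ has risk equivalent to $B(n)$.

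{\it The normalization.} In [1] the basis is orthonormal for Lebesgue measure, while the empirical weights are $1/n$. The empirical coefficients then tend to $2^{-d}$ times the true ones.

{\it The lower limit.} Since $[2\nu]=2$, the block $W(2)$ is empty and $\tau(2)=0$. Without a lower limit, $N=2$ minimizes $\tau$ whatever the data.

{\it The condition on $f$.} For $\gamma<1/4$ the Legendre series converges uniformly, so continuity only selects a version of $f$. For $1/4\le\gamma<1/2$ there is a version continuous in the open cube, and the proof needs only that it be bounded.

Boundedness cannot be dropped. If $f$ is unbounded, moving one design point preserves (2) and makes $|\E\hat c_0-c_0|$ as large as we please. The risk of every cut-off rule is at least the square of this quantity.

Such signals do occur under (4). For $d<\beta\le2d$, take $c_0=0$ and $c_k=(\max_jk_j)^{-(\beta+d)/2}$ otherwise, so that $\rho(N)\sim(d/\beta)N^{-\beta}$. For $0<u<1$, the Poisson kernel
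\[
\sum_lu^lL_l(1)L_l(t)=(1-u^2)(1-2ut+u^2)^{-3/2}
\]
is positive with mean $1$. Therefore $\sup f\ge\sum_kc_k\phi_k(1,\dots,1)u^{k_1+\dots+k_d}$. As $u\uparrow1$, the right side tends to infinity, because $\sum_NN^{d-1-\beta/2}=\infty$.

\vspace{3mm}

{\bf 6. An example.} Let $\rho(N)\sim K^{d+\beta}N^{-\beta}/\beta$ with $K>0$ and $\beta>d$. Then $\gamma=2^{-\beta/d}$, and (ii) gives
\[
\E\|g_n-f\|^2\sim K^d\Bigl(\frac{d\sigma^2}n\Bigr)^{\beta/(\beta+d)}\Bigl(\frac1\beta+\frac1d\Bigr).
\]
This agrees with formula (12) of [1], where our $\beta$ is written $2\beta$.

For the plain estimate, put $\alpha=d/(\beta+d)$ and let $N^0$ minimize $B(n,\cdot)$. Then $B(n)\sim(1-\gamma)^\alpha A(n)$, and
\[
B(n,[tN^0])/B(n)\to\alpha t^{-\beta}+(1-\alpha)t^d
\]
locally uniformly in $t>0$. Each of the two terms of $B(n,N)$ is monotone in $N$, and the limit has its only minimum at $t=1$. By (17), $B(n,N(n))/B(n)\to1$ in mean. Hence $N(n)/N^0\to1$ in probability, and uniform integrability gives $(1-\gamma)\E\rho(N(n))\sim\alpha B(n)$. So (i) becomes
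\[
\frac{\E\|f_n-f\|^2}{A(n)}\to(1-\alpha)(1-\gamma)^\alpha+\alpha(1-\gamma)^{\alpha-1}>1,
\]
by the inequality between the weighted arithmetic and geometric means.

By (11), the penalty $\gamma(n)\sigma^2(n)N/n$ printed in [1] is absorbed into the error term of (16), outside a negligible event. Step E with $\kappa=0$ then gives the same limit, greater than $1$, for that penalty. This is why the penalty must contain $N^d$.

\vspace{2mm}

\begin{center}
{\bf References}
\end{center}

\noindent
1. Ostrovsky E., Sirota L. {\it Optimal adaptive nonparametric denoising of multidimensional-time signal.} arXiv:0809.3021, 2008.\\
2. Ostrovsky E., Sirota L. {\it Universal adaptive estimations and confidence intervals in the nonparametric statistics.} arXiv:math/0406535, 2004.\\
3. Ostrovsky E., Zelikov Y. {\it Adaptive optimal nonparametric regression and density estimation based on Fourier--Legendre expansion.} arXiv:0706.0881, 2007.\\
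4. Bauer F., Reiss M. {\it Regularization independent of the noise level: an analysis of quasi-optimality.} arXiv:0710.1045, 2007.\\
5. Shibata R. {\it An optimal selection of regression variables.} Biometrika, 1981, v. 68, 45--54.\\
6. Li K.-C. {\it Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set.} Ann. Statist., 1987, v. 15, 958--975.\\
7. Migliorati G., Nobile F. {\it Analysis of discrete least squares on multivariate polynomial spaces with evaluations at low-discrepancy point sets.} J. Complexity, 2015, v. 31, 517--542.\\
8. Gallagher P.X. {\it The large sieve.} Mathematika, 1967, v. 14, 14--20.\\
9. Lubinsky D.S., M\'at\'e A., Nevai P. {\it Quadrature sums involving $p$th powers of polynomials.} SIAM J. Math. Anal., 1987, v. 18, 531--544.\\
10. Szeg\H{o} G. {\it Orthogonal Polynomials.} 4th ed., Amer. Math. Soc., Providence, 1975.\\
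11. Whittle P. {\it Bounds for the moments of linear and quadratic forms in independent variables.} Theory Probab. Appl., 1960, v. 5, 302--305.

\end{document}
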